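# A Short Proof of the Reconstruction Error Bounds in Impulse Response Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the Beheshti–Dahleh bounds on the reconstruction error of a least square impulse response estimate. As in the original theorem, the model order is fixed, the input matrix has full column rank, and the noise is white Gaussian with known variance. In a single orthonormal basis, the reconstruction error and the observed data error depend on disjoint sets of noise coordinates. The bounds, with their original constants, can then be read off without projection matrix algebra or variance formulas. The proof also shows that the bounds are always finite, and that they hold with probability at least the product of the confidence and validation probabilities, when these are below one.**

***Index Terms*—Confidence bounds, least square estimate, LTI system modeling, reconstruction error.**

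## I. Introduction

The quality of an impulse response estimate can be measured by the squared distance between the output it produces and the noiseless output of the system. This *reconstruction error* cannot be observed. What can be observed is the *data error*, the squared distance to the noisy output. Extending their work on denoising [2], Beheshti and Dahleh showed that, under white Gaussian noise of known variance, the data error provides probabilistic upper and lower bounds on the reconstruction error [3, Theorem 1]. Their order selection method rests on this theorem.

The proof in [3] studies the two errors separately. For each error, a projection matrix is factored, a Chi-square law is identified, and the mean and variance are found. A validation step then links the two analyses. The later treatment in [9] also starts from the two laws and their moments.

We replace both analyses by one choice of coordinates. The basis is adapted to the model and also to the *unknown* noiseless output. This is allowed because the basis is used only in the proof. The unmodeled dynamics then occupy a single coordinate, and both errors can be written down by inspection. The ingredients are classical: the canonical form of the linear model [8], the inversion of tests [6], and the Cauchy–Schwarz inequality as it is used for confidence bands [8], [10]. Our contribution is the resulting proof of the theorem of [3]. It also supplies two points that are not proved there, namely the joint probability of the two steps and the finiteness of the bounds.

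Section II fixes the model, and Section III defines the errors and the bounds. Section IV states and proves the theorem. Section V derives closed-form bounds as a by-product, Section VI compares the proof with existing approaches, and Section VII concludes.

## II. Preliminaries

A causal linear time-invariant (LTI) system, initially at rest, is observed through

$$y[n]=\bar y[n]+w[n],\qquad \bar y[n]=\sum_{i=0}^{n-1}a_i^*\,u[n-i],\qquad 1\le n\le N. \tag{1}$$

The noise samples $w[n]$ are independent zero-mean Gaussian variables with known variance $\sigma_w^2>0$. They are independent of the input $u$, which we therefore treat as fixed. We write $y,\bar y,w$ for the corresponding vectors in $\mathbb R^N$.

Fix an order $m$ with $1\le m\le N$, and put $k=N-m$. The $N\times m$ Toeplitz matrix $A_{S_m}$ generated by the input is assumed to have rank $m$. We call its column space the *model space*. The output $\hat y$ of the least square estimate with $m$ taps is the point of the model space closest to $y$. The true impulse response may have finite or infinite length.

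## III. Notations and Problem Formulation

### A. The Errors

We measure all errors and bounds in units of $\sigma_w^2/N$. Multiplying them by this factor gives the quantities of [3].

$$\textbf{Reconstruction error}:\quad z=\|\bar y-\hat y\|_2^2/\sigma_w^2 \tag{2}$$

$$\textbf{Data error}:\quad x=\|y-\hat y\|_2^2/\sigma_w^2 \tag{3}$$

$$\textbf{Unmodeled energy}:\quad \delta=\min_{\theta\in\mathbb R^m}\|\bar y-A_{S_m}\theta\|_2^2/\sigma_w^2. \tag{4}$$

These correspond to $z_{S_m}$, $x_{S_m}$, and $\frac1N\|G_{S_m}B_{S_m}\Delta_{S_m}\|_2^2$ in [3]. Only $x$ is available, and the problem is to bound $z$.

### B. The Bounds

Let $m<N$. For independent standard Gaussian variables $\xi_1,\dots,\xi_N$ and $t\ge0$, put

$$V=\sum_{i=1}^m\xi_i^2,\qquad X(t)=(\sqrt t+\xi_{m+1})^2+\sum_{i=m+2}^N\xi_i^2. \tag{5}$$

These are the variables tabulated in the central and noncentral Chi-square tables. Given a confidence probability $p_1$ and a validation probability $p_2$ in $[0,1)$, let $D$ and $J(t)$ be the smallest nonnegative numbers such that

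$$\Pr\{|V-m|\le D\}=p_1 \tag{6}$$

$$\Pr\{|X(t)-k-t|\le J(t)\}=p_2. \tag{7}$$

They exist because $V$ and $X(t)$ have continuous distribution functions. A candidate value $t\ge0$ of the unmodeled energy is *validated* if

$$|x-k-t|\le J(t). \tag{8}$$

Let $L$ and $U$ be the infimum and supremum of the validated values, with $L=U=0$ if there are none.

If $m=N$, then $\delta=0$ is known. In this case $V$ and $D$ are defined as above, and $t=0$ is declared the only validated value.

These are the bounds of [3]. Indeed, $m$ and $k+t$ are the means of $V$ and $X(t)$, so (11) below identifies (6), (7), and (8) with equations (35), (90), and (91) of that paper.

## IV. Probabilistic Bounds on the Reconstruction Error

**Theorem 1 (Beheshti and Dahleh):** Assume the setting of Section II, and let $p_1,p_2\in[0,1)$. For every true impulse response, the events

$$\text{confidence: } |z-\delta-m|\le D,\qquad\quad \text{validation: } \delta\text{ is validated}$$

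are independent and have probabilities $p_1$ and $p_2$, respectively, except that validation is certain when $m=N$. When both occur, and hence with probability at least $p_1p_2$,

$$\max\{0,\;L+m-D\}\;\le\; z\;\le\; U+m+D. \tag{9}$$

The bounds depend only on $x,m,N,p_1,p_2$, and they are finite for every $x$.

*Proof:* If $m=N$, then $\hat y=y$ and $\delta=L=U=0$. Thus $z=\|w\|_2^2/\sigma_w^2$, and the claim follows from (6). Let $m<N$.

Choose an orthonormal basis $e_1,\dots,e_N$ such that $e_1,\dots,e_m$ span the model space and the component of $\bar y$ orthogonal to that space is $\sigma_w\sqrt\delta\,e_{m+1}$. The basis does not depend on the noise. Therefore the coordinates $\xi_i=e_i^Tw/\sigma_w$ are independent standard Gaussian variables, and we may use them in (5). Least squares keeps the first $m$ coordinates of $y$ and sets the others to zero, so in this basis

$$\begin{aligned}(\hat y-\bar y)/\sigma_w&=(\xi_1,\dots,\xi_m,\;-\sqrt\delta,\;0,\dots,0)\\ (y-\hat y)/\sigma_w&=(0,\dots,0,\;\sqrt\delta+\xi_{m+1},\;\xi_{m+2},\dots,\xi_N).\end{aligned} \tag{10}$$

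Taking squared lengths gives

$$z=\delta+V,\qquad x=X(\delta). \tag{11}$$

The confidence event is thus the event in (6), and the validation event is the event in (7) with $t=\delta$. They involve disjoint sets of coordinates, so they are independent. When both occur, $L\le\delta\le U$ and $m-D\le V\le m+D$. Adding these inequalities and using $z\ge0$ gives (9).

By definition, the bounds depend only on $x,m,N,p_1,p_2$. To see that they are finite, put $\eta=(X(0)-k)/\sqrt{2k}$ and $\rho=(\eta^2+\xi_{m+1}^2)^{1/2}$. By the Cauchy–Schwarz inequality, for all $t\ge0$,

$$|X(t)-k-t|=\big|\sqrt{2k}\,\eta+2\sqrt t\,\xi_{m+1}\big|\le\rho\sqrt{2k+4t}. \tag{12}$$

Choose $\alpha\ge0$ with $\Pr\{\rho\le\alpha\}\ge p_2$. Then $J(t)\le\alpha\sqrt{2k+4t}$ for all $t$, so every validated $t$ satisfies

$$(x-k-t)^2\le\alpha^2(2k+4t). \tag{13}$$

This fails for all sufficiently large $t$. Hence $0\le L\le U<\infty$. □

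The lower bound in [3, eq. (47)] is printed with "min" in place of "max", while [3, eq. (56)] has "max". The form (9) is the stronger one and implies the printed one.

### A. Bounds on the Parameter Error

The passage to the parameter error is the same as in [3]. Suppose that $\bar y=A_{S_M}\theta^*$, where $m\le M\le N$ and $A_{S_M}$ has rank $M$. Let $\hat\theta$ be the estimate with $m$ taps, padded with zeros to length $M$. Then $\sigma_w^2z=\|A_{S_M}(\theta^*-\hat\theta)\|_2^2$, and (9) implies

$$\frac{\sigma_w^2\max\{0,L+m-D\}}{\lambda_{\max}}\le\|\theta^*-\hat\theta\|_2^2\le\frac{\sigma_w^2(U+m+D)}{\lambda_{\min}} \tag{14}$$

where $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues of $A_{S_M}^TA_{S_M}$.

## V. Closed-Form Bounds Without Gaussian Approximation

To avoid the noncentral Chi-square table, [3, Appendix D] approximates the law of the data error by a Gaussian law. This replaces $L$ and $U$ by

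$$L_\alpha=x-k+2\alpha^2-K_\alpha,\qquad U_\alpha=x-k+2\alpha^2+K_\alpha \tag{15}$$

where $K_\alpha=2\alpha\sqrt{\alpha^2+x-k/2}$. We set $K_\alpha=0$ if the radicand is negative. Inequality (12) leads to the same expressions, with a guarantee at every data length.

**Corollary 1:** In the setting of Theorem 1, let $m<N$ and $\alpha\ge0$. Put $q_k(\alpha)=\Pr\{\rho\le\alpha\}$, which depends only on $k$ and $\alpha$. With probability at least $p_1q_k(\alpha)$, the bounds (9) hold with $L_\alpha,U_\alpha$ in place of $L,U$. Moreover, $q_k(\alpha)\to1-e^{-\alpha^2/2}$ as $k\to\infty$.

*Proof:* In Appendix A. □

This guarantee is conservative. For $\alpha=4$, the limit is about $0.99966$, whereas the Gaussian approximation suggests $0.99994$. That approximate level is not part of Theorem 1 in [3], and we do not claim it.

## VI. Connection With Existing Approaches

The final addition of two intervals is common to our proof and that of [3], since it is built into the form of (9). The saving lies in what precedes it. Display (10) replaces the explicit least square formulas, Lemma 1, and Appendices A and B of [3]. The same display shows that the law of $x$ depends on the unknown system only through $\delta$, a fact that Appendix C of [3] uses implicitly. That appendix also attributes the existence of $L$ and $U$ to the Chi-square structure without further argument. Here it follows from (12).

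The closest argument we know in the statistical literature is Baraud's proof of [1, Lemma 2.1]. It uses the decomposition $z=\delta+V$ and the independence of $V$ and $x$. Its conclusion is different: it bounds the error from above on the event that a single test accepts the model. It takes the noncentral Chi-square law of $x$ as known, and it obtains a finite radius from the monotonicity and decay of that distribution function in $\delta$.

Confidence intervals for a noncentrality parameter are studied in [5]. Rohde and Dümbgen [7] use equal-tailed intervals for model comparison, and bound their endpoints through exponential inequalities. The proof in Section IV needs neither monotonicity nor a tail estimate. Turning the mean of a Gaussian vector onto one axis is a standard device; see, for example, [4, Lemma 5.1]. Inequality (12) is the device behind the Working–Hotelling band [10], applied to a random straight line in the variable $\sqrt t$.

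## VII. Conclusion

For a fixed model order and white Gaussian noise of known variance, the reconstruction error bounds of [3] follow from the two identities $z=\delta+V$ and $x=X(\delta)$. Both identities, and the independence of the two errors, are visible in one orthonormal basis. One application of the Cauchy–Schwarz inequality shows that the bounds are finite and gives their closed-form versions a finite-sample guarantee.

## Appendix A
## Proof of Corollary 1

If $\rho\le\alpha$, then (11) and (12) show that $t=\delta$ satisfies (13). Completing the square gives

$$\big(\delta-(x-k+2\alpha^2)\big)^2\le4\alpha^2(\alpha^2+x-k/2) \tag{16}$$

and so $L_\alpha\le\delta\le U_\alpha$. The event $\{\rho\le\alpha\}$ involves only $\xi_{m+1},\dots,\xi_N$, so it is independent of $\{|V-m|\le D\}$. Their intersection has probability $p_1q_k(\alpha)$, and on it $z=\delta+V$ satisfies the claimed bounds.

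For the limit, write

$$\eta=\frac{\xi_{m+1}^2-1}{\sqrt{2k}}+\frac1{\sqrt{2k}}\sum_{i=m+2}^N(\xi_i^2-1). \tag{17}$$

As $k\to\infty$, the first term tends to zero in probability. The second is independent of $\xi_{m+1}$ and, by the central limit theorem, tends in law to a standard Gaussian variable. Hence $\rho$ tends in law to the length of a standard Gaussian vector in the plane, whose distribution function is $1-e^{-\alpha^2/2}$.
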